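# From Possible Models to Invariant Zonotopes: How Many Error Symbols Does Abstract Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract gradient descent trains a ridge regression model on all possible worlds of an uncertain dataset at once. It propagates a zonotope whose number of error symbols is kept bounded by order reduction. We ask how many symbols must be kept for a fixed point to exist. For $d$ features and condition number $\kappa$, we give a randomized construction of a closed-form fixed point with $O(d\kappa)$ symbols. It works for every positive regularization coefficient and never splits the data. This size is a threshold: for fixed large $\kappa$ and a smaller constant, every sound transformer must split some dataset into $\exp(\Omega(d))$ pieces. The standard linearization and order reduction operators cannot approach the threshold, because they substitute error symbols affinely. For such operators the worst-case number of symbols is $\kappa^{\Theta(d)}$ when $\kappa\ge2$, with or without splitting, and it is exponential in $d$ for every fixed $\kappa>1$.

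## 1 Introduction

This paper studies the size of the fixed points that arise in learning from uncertain data. Zhu, Feng, Glavic and Salimi [1] encode the possible worlds of a dataset as a zonotope and execute gradient descent on it symbolically. They linearize and reduce the order after every step. A fixed point of this process encloses the optimal model of every world. They observe that the process can diverge although gradient descent converges in each world. Their system Zorro finds a fixed point with $d$ fresh error symbols when the regularization exceeds a data-dependent threshold. Below the threshold it splits the data, possibly into exponentially many pieces.

One might hope to avoid splitting by keeping more symbols. How many would be enough? We show that the answer depends on how the new symbols are computed from the old ones. A linear number suffices in general, but the usual operators need exponentially many.

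**Contributions.**

1. We construct a transformer with a closed-form, globally attracting fixed point of order $O(\kappa)$, which needs no splitting (Thm. 3.2).
2. We show that below order $c\kappa$ every sound transformer needs exponentially many pieces, for fixed $\kappa$ and growing $d$ (Thm. 3.3).
3. We define affine transformers, a class that contains the operators of [1] for all choices of transformation matrices and heuristics. Their worst-case fixed point size is $\kappa^{\Theta(d)}$, even with splitting (Thm. 4.1).
4. For datasets with missing records, we give an explicit rate at which every affine transformer of moderate size diverges (Thm. 4.2).

**Related Work.** Set-valued gradient iterations are also used to certify neural network training [2] and to enclose minimizers of parametric convex programs [3]. Müller et al. [4] compute zonotope fixed points of implicit networks. The divergence of such iterations is an instance of the wrapping effect [5], which zonotope order reduction is designed to limit [6, 7]. These works analyze particular methods. We know of no earlier lower bound on the order that abstract gradient descent needs. The affine maps that we consider are the containment certificates of Sadraddini and Tedrake [8], whose accuracy for a single containment is studied in [9].

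Ahmadi and Jungers [10] show that stable switched systems can require polytopic Lyapunov functions with arbitrarily many facets. Harks [11] determines the order of the edge count of invariant polygons, in terms of conditioning, for a planar family of greedy dynamics. Our systems all contract the Euclidean norm, so the obstruction comes entirely from the abstract domain. We also count generators, which can be exponentially fewer than facets.

The Euclidean ball is within a factor $1+\varepsilon$ of a zonotope with $O(d/\varepsilon^2)$ generators [12, 13]. Reis and Rothvoss [14] recently extended this bound to all zonotopes, and [15] gives lower bounds in fixed dimension. Taking $\varepsilon\approx1/\kappa$ yields invariants of order $O(\kappa^2)$. We improve this to $O(\kappa)$ using the sign-product embedding property from one-bit compressed sensing [16, 17]. Our lower bounds borrow the net argument for low-rank isometries [18] and Welch's tensor power argument [19]. Thm. 4.1 is similar in spirit to the classical fact that large Euclidean subspaces of $\ell_1^m$ are badly complemented.

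## 2 Notation, Problem Formulation and Background

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|\cdot\|$ for the operator norm, and $\|\Gamma\|_\infty$ for the largest absolute row sum of $\Gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A matrix $G$ with columns $g_1,\dots,g_m$ generates the zonotope $Z(G)=G[-1,1]^m$.

### 2.1 Possible Worlds and Their Conditioning

An *abstract dataset* consists of features $X(e)\in\mathbb R^{n\times d}$ and labels $y(e)\in\mathbb R^n$. Both are affine in the *world* $e\in[-1,1]^q$, whose coordinates are the *data symbols*. Distinct worlds give distinct datasets. For $\lambda>0$ and a learning rate $\eta>0$, let

$$L_e(w)=\tfrac1n|X(e)w-y(e)|^2+\lambda|w|^2,\qquad \Phi_e(w)=w-\eta\nabla L_e(w).$$

The loss has minimizer $w^*(e)$ and Hessian $H_e=\frac2nX(e)^TX(e)+2\lambda I$. The linear part of $\Phi_e$ is $A_e=I-\eta H_e$.

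**Definition 2.1 (Conditioning).** A dataset, together with its $\lambda$, is *$(\mu,\kappa)$-conditioned* if $\mu>0$ and $\mu I\preceq H_e\preceq\kappa\mu I$ in every world.

Every dataset is $(2\lambda,\kappa)$-conditioned for some finite $\kappa$.

### 2.2 Transformers, Fixed Points and Splitting

A *state* is an abstract model weight

$$w^\sharp(e,\xi)=w_R+De+G\xi,\qquad \xi\in[-1,1]^m.$$

The three terms are the real, data-dependent and data-independent parts of [1]. The *size* of the state is the number $m$ of *fresh symbols* $\xi_i$, and its *order* is $m/d$. Data symbols are not counted.

**Definition 2.2 (Sound and Affine Transformers).** A state $v^\sharp$ of size $m'$ is a *successor* of $w^\sharp$ in world $e$ if some map $\psi_e:[-1,1]^m\to[-1,1]^{m'}$ satisfies

$$\Phi_e(w^\sharp(e,\xi))=v^\sharp(e,\psi_e(\xi))\quad\text{for all }\xi.$$

It is an *affine successor* if $\psi_e$ can be chosen affine. A transformer is *sound* (*affine*) if its output is a successor (an affine successor) of its input in every world. A state is a *fixed point* if it and its image represent the same set of weights in every world.

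Soundness and fixed points are the joint-concretization notions of [1], read one world at a time. The map $\psi_e$ may depend on $e$ arbitrarily. A transformer may spend unlimited time choosing its output.

**Definition 2.3 (Inductive Covers).** A state is *(affinely) inductive at $e$* if it is its own (affine) successor in world $e$. An *(affine) inductive cover* is a finite family of states such that at every world some member is (affinely) inductive.

**Proposition 2.4.** (i) Every transformer composed of the exact gradient step, the linearization of [1], and transformation-based interval hull reductions is affine. (ii) A fixed point of a sound (affine) transformer is (affinely) inductive at every world.

Splitting the worlds into pieces of any shape, and finding a fixed point on each, therefore produces an inductive cover. We state our lower bounds for covers. All proofs are in the appendices.

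## 3 The Order Needed by Sound Transformers

We first construct fixed points from a shape that does not depend on the data.

**Definition 3.1 (Template).** A matrix $G$ is a *$\kappa$-template* if $\frac12\mathbb B\subseteq Z(G)\subseteq2\mathbb B$ and

$$AZ(G)\subseteq\left(1-\tfrac3{4\kappa}\right)Z(G)\quad\text{for all symmetric } A\text{ with } 0\preceq A\preceq\left(1-\tfrac1\kappa\right)I.$$

For a vector-valued polynomial $R(e)$, let $[R]$ be the sum of the lengths of its coefficient vectors. Given a state $w_R+De+rG\xi$ with $r\ge0$, expand

$$\Phi_e(w_R+De)=w_R'+D'e+R(e),$$

where $R$ collects the terms of degrees two and three. The *template transformer* returns

$$w_R'+D'e+r'G\xi,\qquad r'=\left(1-\tfrac34\eta\mu\right)r+2[R].\tag{1}$$

**Theorem 3.2 (Order $O(\kappa)$ Suffices).** Let $\kappa\ge1$ and $0<\zeta<1$.

(a) Let $m\ge C\kappa(d+\ln(1/\zeta))$, and let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $1-\zeta$, the columns $\sqrt{\pi/2}\,\gamma_i/m$ form a $\kappa$-template.

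(b) For every $\kappa$-template, every $(\mu,\kappa)$-conditioned dataset and every $\eta\le1/(\kappa\mu)$, the transformer (1) is sound. From any $(w_R,D,r)$, its iterates converge geometrically to the fixed point

$$w_R^*=w^*(0),\qquad D^*=\frac{\partial w^*}{\partial e}(0),\qquad r^*=\frac8{3\mu}\big[\nabla L_e(w_R^*+D^*e)\big].$$

The first two components coincide with those of Zorro. Given $\mu$ and $\kappa$, the computation takes a number of arithmetic operations polynomial in $n,d,q$ and $m$.

The saving over order $\kappa^2$ has a simple source. A positive semidefinite contraction that moves a unit vector by $t$ shortens it by at least $t^2/2$. If the support function of $Z(G)$ differs from the Euclidean norm by a $\delta$-Lipschitz function, the step loses at most $\delta t-t^2/2\le\delta^2/2$. Accuracy $\delta\approx\kappa^{-1/2}$ is therefore enough.

For every sufficiently large even $d$ and every $\kappa>1$, App. C constructs a $(\mu,\kappa)$-conditioned dataset $\mathcal D_{d,\kappa}$ with $d/2$ records and $O(d)$ data symbols. It shows that the order in Thm. 3.2 cannot be improved.

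**Theorem 3.3 (Lower Orders Require Exponential Splitting).** Let $\eta>0$ and $o\ge1$. An inductive cover of $\mathcal D_{d,\kappa}$ by states of order at most $o$ has

(a) at least $c\,(od)^{-2}\exp(cd/o^2)$ members if $o\le c\kappa$;

(b) at least $c\,(od)^{-2}\exp(d)$ members if $o\ln(2o)\le c\kappa$.

Thus, for fixed large $\kappa$, the number of pieces drops from $\exp(\Omega(d))$ to one as the order rises from $c\kappa$ to $C\kappa$. Without splitting, the worst-case order is $\Theta(\kappa)$ for $C\le\kappa\le\sqrt{d/\ln d}$. It lies between $c\kappa/\ln\kappa$ and $C\kappa$ for all $C\le\kappa\le\exp(d/4)$.

## 4 The Order Needed by Affine Transformers

Thm. 3.2 shows that small fixed points exist. The standard operators cannot produce them.

**Theorem 4.1 (Affine Fixed Points Are Exponentially Large).**

(a) For $d\ge2$ and $\kappa\ge1$, there is a $\kappa$-template with at most $(17\kappa)^d$ columns for which the transformer of Thm. 3.2(b) is affine.

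(b) For $\kappa>1$ and $\eta>0$, the sizes of the members of any affine inductive cover of $\mathcal D_{d,\kappa}$ sum to at least

$$c\exp\big(cd\min\{\ln\kappa,\ln^2\kappa\}\big).$$

For example, at $\kappa=1.01$ a sound transformer needs only $O(d)$ fresh symbols, while an affine one needs $\exp(\Omega(d))$. Zorro uses $d$ fresh symbols per piece. Its exponential splitting is therefore unavoidable, however the pieces and their transformation matrices are chosen.

The obstruction is a monotonicity property. For every seminorm $N$, an affine enclosure can only increase $\sum_iN(g_i)$. In our argument, $N$ need only be convex on the planes spanned by pairs of generators. When there are few generators, a random world supplies such an $N$, and the gradient step in that world increases it to first order.

The same idea proves divergence under ordinary missing values. Suppose that in a fraction $f>0$ of the $n$ records all features are missing, with each cell ranging independently over $[-1,1]$. Suppose that the other records are whitened, so that their contribution to $\frac1nX^TX$ is $sI$ for some $s\ge0$. This dataset is $(\mu,\kappa)$-conditioned with

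$$\mu=2(\lambda+s),\qquad \kappa=1+\frac{fd}{\lambda+s}.$$

Write $\ell(G)=\sum_i|g_i|$.

**Theorem 4.2 (Divergence on Missing Records).** For this dataset let $\eta\le1/(\kappa\mu)$, and suppose that $d\ge28\ln(3m)$. Consider states of size at most $m$ with generator matrices $G_0\ne0,G_1,G_2,\dots$, each an affine successor of the previous one in every world. Then

$$\ell(G_t)\ge\frac12\left(1+\eta\mu\Big(\frac{\kappa-1}{16\ln(3m)}-1\Big)\right)^t\ell(G_0).$$

In particular, the diameters of the states grow exponentially whenever $3m<\exp(\min\{(\kappa-1)/16,\ d/28\})$.

For fixed $f,s,\lambda$, affine transformers thus need $\exp(\Omega(d))$ symbols even to stay bounded, whereas (1) converges with $O(d^2)$. The assumption $G_0\ne0$ is mild. If an incomplete record has a nonzero label, the second iterate from $w=0$ is not affine in $e$, so it needs a fresh symbol.

## 5 Conclusions, limitations and broader impacts

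Zonotope fixed points for ridge regression exist at order $O(\kappa)$, and this is optimal in high dimension. The exponential worst case of the existing approach is caused by affine substitution of error symbols. Better reduction heuristics within that class cannot remove it.

Our small template is random, and we know no efficient test of whether a given draw is valid. Its failure probability is adjustable and independent of the data, but it should be reported with any certificate. The datasets $\mathcal D_{d,\kappa}$ have correlated cells, and we have not determined the optimal order for independent cells. The bounds are worst-case and the constants are not optimized. Finally, the lower bounds concern zonotope fixed points and iterations only. Strong convexity, for instance, directly gives invariant Euclidean balls.

## A Basic Properties of Transformers

**Proof of Prop. 2.4.** (i) Fix a world. The exact step is affine in $\xi$, so each monomial has degree at most one in the fresh symbols. Linearization assigns to a new symbol the value of such a monomial. Interval hull reduction with transformation $T$ merges selected symbols $\epsilon_i$ with generators $g_i$. It assigns to its $k$-th new symbol the value $\sum_i(Tg_i)_k\epsilon_i/\sum_i|(Tg_i)_k|$, or zero if the denominator vanishes. All these assignments are affine and take values in $[-1,1]$.

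(ii) Let $G$ and $G'$ be the generator matrices of a fixed point and its image. The centers agree in every world and $Z(G)=Z(G')$, which settles the sound case.

A zonotope determines the total length of its generators in each direction. So if $a_iv$ and $b_jv$ are the generators of $G'$ and $G$ parallel to a unit vector $v$, then $\sum|a_i|=\sum|b_j|$. Set $\xi_j=\operatorname{sgn}(b_j)\sum_i a_i\xi_i'/\sum_i|a_i|$ in each direction. This is a linear map between the cubes with $G\xi=G'\xi'$. Composing it with $\psi_e$ settles the affine case. ∎

The support function of $Z(G)$ is $h(u)=\sum_i|\langle g_i,u\rangle|$. Put $\partial h(u)=\sum_i\operatorname{sgn}\langle g_i,u\rangle\,g_i$, with $\operatorname{sgn}0=1$. Then $\partial h(u)\in Z(G)$ and $\langle\partial h(u),u\rangle=h(u)$.

**Lemma A.1.** Consider a state with generator matrix $G$.

(i) If it is inductive at $e$, then $\langle\partial h(u),H_eu\rangle\ge0$ for all $u$.

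(ii) If it has an affine successor in world $e$ with generator matrix $G'$, then $A_eG=G'\Gamma$ with $\|\Gamma\|_\infty\le1$.

*Proof.* (i) A translate of $A_eZ(G)$ lies in $Z(G)$. By symmetry and convexity, so does $A_eZ(G)$. Hence $\langle A_e\partial h(u),u\rangle\le h(u)$, which is the claim. (ii) Take the linear part of $\psi_e$. ∎

## B Constructing Fixed Points of Order $O(\kappa)$

**Proof of Thm. 3.2(a).** *Approximating the gradient.* Let $p=d+\ln(1/\zeta)$ and

$$W=\sup_{|u|=|v|=1}\Big|\frac1m\sum_i\operatorname{sgn}\langle\gamma_i,u\rangle\langle\gamma_i,v\rangle-\sqrt{2/\pi}\,\langle u,v\rangle\Big|.$$

This is the sign-product process of [16, 17], and the subtracted term is its mean. We include the standard estimate. Condition on the $\gamma_i$, and let $b$ be the operator norm of the matrix they form. The set $\mathcal A$ of vectors $(\operatorname{sgn}\langle\gamma_i,u\rangle\langle\gamma_i,v\rangle)_i$ lies in the ball of radius $b$.

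For $0<t\le1$, the set $\mathcal A$ has a $tb$-net of size $(C/t)^{3d}$. To see this, first round $v$ to a $t/2$-net of the sphere. Under any probability measure, a class of VC dimension $d$ has a $\tau$-net in measure of size $(C/\tau)^d$ [20]. Apply this to halfspaces through the origin, with weights proportional to $\langle\gamma_i,v\rangle^2$ and $\tau=t^2/16$.

Let $\varepsilon_i$ be independent random signs, and let $\mathcal N$ denote covering numbers. Dudley's inequality in its tail form [21, Sec. 8.1] gives

$$\Big\|\sup_{a\in\mathcal A}\sum_i\varepsilon_ia_i\Big\|_{L^p}\le C\int_0^b\sqrt{\ln\mathcal N(\mathcal A,t)}\,dt+Cb\sqrt p\le Cb\sqrt p.$$

Since $d\le p\le m$, we have $\|b\|_{L^p}\le C\sqrt m$. Symmetrization now gives $\|W\|_{L^p}\le C\sqrt{p/m}$. Put $\delta=1/(2\sqrt\kappa)$. By Markov's inequality, with probability at least $1-\zeta$ we have $|\partial h(u)-u|\le\delta$ for all unit $u$.

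*Invariance.* On this event $h-|\cdot|$ is $\delta$-Lipschitz, so $\frac12\mathbb B\subseteq Z(G)\subseteq2\mathbb B$. Let $0\preceq A\preceq I$, $|u|=1$ and $t=|u-Au|$. From $A^2+(I-A)^2\preceq I$ we get $|Au|\le1-t^2/2$. Therefore

$$h(Au)\le h(u)-t^2/2+\delta t\le h(u)+\delta^2/2\le(1+\delta^2)h(u).$$

So $AZ(G)\subseteq(1+\frac1{4\kappa})Z(G)$. The claim follows from $(1-\frac1\kappa)(1+\frac1{4\kappa})\le1-\frac3{4\kappa}$. ∎

**Proof of Thm. 3.2(b).** The convex combination

$$A_e=(1-\eta\kappa\mu)I+\eta\kappa\mu\Big(I-\frac{H_e}{\kappa\mu}\Big)\tag{2}$$

shows that $A_eZ(G)\subseteq(1-\frac34\eta\mu)Z(G)$. Also $R(e)\in[R]\,\mathbb B\subseteq2[R]\,Z(G)$. The exact step produces $w_R'+D'e+R(e)+rA_eG\xi$, so (1) is sound.

The polynomial $\nabla L_e(w_R^*+D^*e)=H_e(w_R^*+D^*e-w^*(e))$ has no constant or linear term. Hence $w_R^*$ and $D^*$ are unchanged by a step, and solving $r'=r$ gives $r^*$. Finally, the update is triangular in $(w_R,D,r)$. It contracts each component and is Lipschitz in the preceding ones, so it converges geometrically. ∎

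## C The Dataset $\mathcal D_{d,\kappa}$

Let $d=2n$ be sufficiently large. In Apps. C, D and E.2, the world $e$ is drawn uniformly from the cube.

**Lemma C.1.** For an absolute integer $C_0$ and $q=C_0n$, there are linearly independent orthogonal $n\times n$ matrices $W_1,\dots,W_q$ such that

$$\frac12\le\frac nq\sum_j\langle u,W_jv\rangle^2\le2\quad\text{for all unit }u,v.$$

*Proof.* Take independent Haar matrices, which are almost surely linearly independent for large $n$. Let $F(u,v)^2$ be the middle expression. For fixed unit $u,v$, the variables $\sqrt n\langle u,W_jv\rangle$ are independent and uniformly subgaussian, with variance one. By Bernstein's inequality, $|F(u,v)-1|\le0.1$ except with probability $2\exp(-cq)$.

For large $C_0$, with positive probability this holds for all pairs from a $0.01$-net of size at most $300^n$. Since $F$ is a seminorm in each argument, $\sup F\le1.1+0.02\sup F$. Thus $\sup F\le1.13$ and $\inf F\ge0.87$. ∎

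Define

$$M=\sqrt{3/q}\sum_je_jW_j,\qquad Q=[\,M\ \ {-I}\,],\qquad P=[\,I\ \ M^T\,],\qquad K=\sqrt{1+6C_0}.$$

Cauchy–Schwarz gives $\|M\|^2\le6C_0$. Also $\mathbb EM=0$ and $\mathbb EM^TM=\mathbb EMM^T=I$. Hence

$$\|P\|,\|Q\|\le K,\qquad PQ^T=0,\qquad QQ^T\succeq I,\qquad \mathbb EP^TP=\mathbb EQ^TQ=I.$$

The dataset $\mathcal D_{d,\kappa}$ has $X=\sqrt{n/2}\,Q$ and $y=\sqrt{n/2}\,y_0$ for a fixed unit vector $y_0$. Its regularization is $2\lambda=\mu=K^2/(\kappa-1)$. Then $H_e=\mu I+Q^TQ$, so the dataset is $(\mu,\kappa)$-conditioned.

**Lemma C.2.** Parts (a) and (b) hold for $Q$ and also for $P$.

(a) If $|u|,|v|\le1$ and $0<\delta\le1$, then $|\langle Qu,Qv\rangle-\langle u,v\rangle|\le\delta$ except with probability $C\exp(-c\delta^2d)$.

(b) If $\dim V\le n/2$ and $\sigma>0$, then $|Qv|\ge\sigma|v|$ for all $v$ in the subspace $V$, except with probability $(C\sigma)^{n/2}$.

(c) A state with $G=0$ is inductive with probability zero.

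*Proof.* The transposes $W_j^T$ also satisfy Lem. C.1, so it suffices to treat $Q$. For a unit vector $v=(v_1,v_2)$, write $Qv=\Lambda e-v_2$, where $\Lambda$ has columns $\sqrt{3/q}\,W_jv_1$. By Lem. C.1,

$$\tfrac3{2n}|v_1|^2I\preceq\Lambda\Lambda^T\preceq\tfrac6n|v_1|^2I.$$

(a) We have $|Qv|^2-1=(|\Lambda e|^2-\mathbb E|\Lambda e|^2)-2\langle\Lambda^Tv_2,e\rangle$. The Hanson–Wright inequality [21, Sec. 6.2] bounds the probability that $e^TAe$ deviates from its mean by $t$ by $2\exp(-c\min\{t^2/\|A\|_F^2,t/\|A\|\})$. For $A=\Lambda^T\Lambda$ we have $\|A\|\le6/n$ and $\|A\|_F^2\le36/n$. Hoeffding's inequality handles the linear term, since $|\Lambda^Tv_2|^2\le6/n$. Polarization completes the proof.

(b) We may assume $\sigma\le1/8$. If $|v_1|\le1/(4K)$, then $|Qv|>1/2$ in every world. Otherwise, by Cauchy–Binet, $\Lambda$ has an $n\times n$ minor of absolute value at least $2^{-q/2}(c/\sqrt n)^n$. Conditioning on the other coordinates of $e$ shows that $Qv$ has density at most $(C\sqrt n)^n$. In both cases $\Pr[|Qv|\le2\sigma]\le(C\sigma)^n$. Take a union bound over a $\sigma/K$-net of the unit sphere of $V$, which has size at most $(3K/\sigma)^{n/2}$.

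(c) Such a state is inductive at $e$ only if $w_R+De=w^*(e)$. The last $n$ coordinates of $w^*(e)$ are $-((1+\mu)I+MM^T)^{-1}y_0$. This function is real analytic, and on the first axis it equals $-y_0/(1+\mu+3e_1^2/q)$. It is not affine, so it agrees with an affine function only on a null set. ∎

## D The Lower Bound for Sound Transformers

**Proof of Thm. 3.3.** We bound the probability that one state of size $m\le od$ is inductive. The theorem then follows from a union bound. In both parts the hypothesis lets us assume that $\mu$ is below any chosen absolute constant.

By Lem. C.2(c), assume $G\ne0$, and discard zero columns. We use only Lem. A.1(i), which is invariant under scaling. So write $g_i=\omega_i\theta_i$ with $|\theta_i|=1$, $\omega_i>0$ and $\sum\omega_i=1$.

Let $T$ be spanned by the top $\lfloor n/4\rfloor$ eigenvectors of the trace-one matrix $\sum\omega_i\theta_i\theta_i^T$. Let $\theta_i'$ be the component of $\theta_i$ orthogonal to $T$. Then

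$$\sum_j\omega_j\langle\theta_j',v\rangle^2\le8|v|^2/d\quad\text{for all }v.\tag{3}$$

Call a world *regular* if $|Pv|,|Qv|\ge\sigma|v|$ on every subspace $T+\operatorname{span}(\theta_i,\theta_j)$. By Lem. C.2(b), we can fix an absolute $\sigma>0$ for which a world is irregular with probability at most $2m^2\exp(-d)$. Fix a regular world at which the state is inductive. Put $p_i=P\theta_i/|P\theta_i|$ and $t_{ij}=\langle p_i,p_j\rangle$.

*Step 1: inductiveness bounds a covariance matrix.* For $\frac12\le\rho<1$, let

$$\Xi=\frac2\pi\sum_{i,j}\omega_i\omega_j\arcsin(\rho t_{ij})\,Q\theta_i(Q\theta_j)^T.$$

We claim that

$$(\operatorname{tr}\Xi^{1/2})^2\le C\mu/\sqrt{1-\rho}.\tag{4}$$

Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $u=P^T(\sqrt\rho\,\gamma+\sqrt{1-\rho}\,\gamma')$, so that $Qu=0$. Let $F=\mathbb E[Q\,\partial h(u)\mid\gamma]$. The signs of two standard Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$. Applying this with two independent copies of $\gamma'$ gives $\mathbb EFF^T=\Xi$.

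Put $z=\Xi^{-1/2}F$, using the pseudoinverse, and $v=Q^T(QQ^T)^{-1}z$. Both depend only on $\gamma$, and

$$\mathbb E\langle F,z\rangle=\operatorname{tr}\Xi^{1/2},\qquad Qv=z,\qquad\mathbb Ezz^T\preceq I,\qquad\mathbb Evv^T\preceq I.$$

For $0<s\le1$, Lem. A.1(i) at the point $u-sv$ gives

$$s\,\mathbb E\langle Q\,\partial h(u-sv),z\rangle\le\mu\,\mathbb Eh(u-sv)\le(K+1)\mu.$$

Given $\gamma$, the variable $\langle\theta_i,u\rangle$ is Gaussian with standard deviation at least $\sigma\sqrt{1-\rho}$. Replacing $u$ by $u-sv$ therefore changes its conditional expected sign by at most $s|\langle\theta_i,v\rangle|/(\sigma\sqrt{1-\rho})$. Since $\mathbb E|\langle\theta_i,v\rangle\langle Q\theta_i,z\rangle|\le K$, we obtain

$$\operatorname{tr}\Xi^{1/2}\le\frac{(K+1)\mu}s+\frac{Ks}{\sigma\sqrt{1-\rho}}.$$

The choice $s^2=\mu\sqrt{1-\rho}$ proves (4).

*Step 2: the generators do not concentrate near $T$.* Let $\nu=\sum\omega_i|\theta_i'|^2$ and $Y=\sum\omega_iQ\theta_ip_i^T$. Write $\arcsin t=\sum_{k\text{ odd}}a_kt^k$, where $a_k\ge ck^{-3/2}$. Each power contributes a positive semidefinite matrix to $\Xi$. For $\rho=\frac12$ this gives $YY^T\preceq\pi\Xi$, so by (4) the nuclear norm of $Y$ is at most $C\sqrt\mu$.

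By regularity there is a matrix $O$ with $\|O\|\le K/\sigma$ and $OQ=P$ on $T$. Then $OQ\theta_i=P\theta_i+(OQ-P)\theta_i'$, so

$$C\sqrt\mu\ge\operatorname{tr}(OY)=\sum_i\omega_i\langle OQ\theta_i,p_i\rangle\ge\sigma-C\sqrt\nu.$$

As $\mu$ is small, $\nu\ge c$.

*Step 3: removing the large eigenvalues.* Return to general $\rho$. Let $U$ be spanned by the top $\lfloor c_1d\rfloor$ eigenvectors of $\Xi$, and let $\Pi$ be the orthogonal projection onto $(U+QT)^\perp$. Put

$$x_i=\Pi Q\theta_i=\Pi Q\theta_i',\qquad B_{ij}=\langle x_i,x_j\rangle,\qquad \mathcal E_k=\sum_{i,j}\omega_i\omega_jB_{ij}t_{ij}^k=\Big|\sum_i\omega_i\,x_i\otimes p_i^{\otimes k}\Big|^2.$$

On $U^\perp$, the eigenvalues of $\Xi^{1/2}$ are at most $\operatorname{tr}\Xi^{1/2}/(c_1d)$. Thus (4) yields

$$\frac2\pi\sum_{k\text{ odd}}a_k\rho^k\mathcal E_k=\operatorname{tr}(\Pi\Xi)\le\frac{C\mu}{c_1d\sqrt{1-\rho}}.\tag{5}$$

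Regularity gives $\operatorname{dist}(Q\theta_i,QT)\ge\sigma|\theta_i'|$. The projection $\Pi$ removes at most $c_1d$ further directions, all orthogonal to $QT$. By (3), therefore, $\sum\omega_i|x_i|^2\ge\sigma^2\nu-8K^2c_1$.

Fix $c_1$ so that this is at least a positive absolute constant. Since $|x_i|\le K$, there is an absolute $c_2>0$ for which $J=\{i:|x_i|\ge c_2\}$ has total weight at least $c$. Consequently

$$\sum_{i\in J}\omega_i^2\ge\frac c{od}.\tag{6}$$

None of these constants depends on $\rho$.

*Step 4: proof of (a).* Take $\rho=\frac12$. Suppose also that $P$ preserves all inner products among the vectors $\theta_i,\theta_j'$ up to an error $\delta\le\frac12$. By Lem. C.2(a), this fails with probability at most $Cm^2\exp(-c\delta^2d)$.

Let $b_{ij}=\langle\theta_i',\theta_j'\rangle=\langle\theta_i,\theta_j'\rangle$. As Gram matrices, $B\preceq K^2b$. The Schur product theorem and (6) give

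$$\Delta:=\sum_{i,j}\omega_i\omega_jB_{ij}b_{ij}^3\ge K^{-6}\sum_{i,j}\omega_i\omega_jB_{ij}^4\ge\frac c{od}.$$

Put $Y_1=\sum\omega_ix_i\otimes p_i^{\otimes3}$ and $Y_2=\sum\omega_jx_j\otimes(P\theta_j')^{\otimes3}$. Both $\langle Y_1,Y_2\rangle$ and $|Y_2|^2$ have the form $\sum\omega_i\omega_jB_{ij}\tilde b_{ij}^3$, where $\tilde b_{ij}$ is $\langle p_i,P\theta_j'\rangle$ or $\langle P\theta_i',P\theta_j'\rangle$. In either case $|\tilde b_{ij}-b_{ij}|\le C\delta$. Moreover, (3) gives $\sum_j\omega_j(\tilde b_{ij}^2+b_{ij}^2)\le C/d$.

Since $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$, both quantities are within $C\delta/d$ of $\Delta$. Choose $\delta=c/o$ so small that this error is at most $\Delta/2$. Then

$$\mathcal E_3=|Y_1|^2\ge\frac{\langle Y_1,Y_2\rangle^2}{|Y_2|^2}\ge\frac\Delta6.$$

Now (5) forces $o\ge c/\mu\ge c'\kappa$. For smaller $o$, the state can be inductive only on the excluded events, which have probability at most $C(od)^2\exp(-cd/o^2)$. This proves (a).

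*Step 5: proof of (b).* Here we assume only regularity. Let $p_i'$ be the component of $p_i$ orthogonal to $PT$. Write $t_{ij}=\alpha_{ij}+\beta_{ij}$ with $\beta_{ij}=\langle p_i',p_j'\rangle$. Both $\alpha$ and $\beta$ are Gram matrices. We have $B_{ij}=\langle Q^Tx_i,\theta_j'\rangle$ and $\beta_{ij}=\langle P^Tp_i',\theta_j'\rangle/|P\theta_j|$. So (3) and Cauchy–Schwarz give

$$\sum_{i,j}\omega_i\omega_j|B_{ij}\beta_{ij}|\le C/d.\tag{7}$$

There is an absolute $c_3\in(0,1)$ with the following two properties for all $i\in J$ and all $j$.

- We have $|\alpha_{ij}|\le1-c_3$. Indeed, regularity gives $|p_i'|\ge\sigma|\theta_i'|/K\ge\sigma c_2/K^2$.
- If $|t_{ij}|\ge1-c_3$, then $B_{ij}$ has the sign of $t_{ij}$. Indeed, the vector $v=\theta_i/|P\theta_i|-\operatorname{sgn}(t_{ij})\,\theta_j/|P\theta_j|$ has $|Pv|\le\sqrt{2c_3}$. For small $c_3$, regularity gives $|\Pi Qv|\le K\sqrt{2c_3}/\sigma<c_2/K\le|x_i|/|P\theta_i|$, which forces the stated sign.

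For odd $k$, put $S_{ij}=B_{ij}(t_{ij}^k-\alpha_{ij}^k)$. By the Schur product theorem, $S\succeq0$ and $\mathcal E_k\ge\sum\omega_i\omega_jS_{ij}$. The pairs with both indices outside $J$ contribute a nonnegative total.

Consider the remaining pairs. Those with $|t_{ij}|\ge1-c_3$ have $S_{ij}\ge0$, and the diagonal ones have $S_{ii}\ge c_2^2c_3$. All others have $|S_{ij}|\le k(1-c_3)^{k-1}|B_{ij}\beta_{ij}|$. By (6) and (7),

$$\mathcal E_k\ge\frac c{od}-\frac{Ck(1-c_3)^{k-1}}d\ge\frac c{2od}\quad\text{for odd }k\ge k_0:=\lceil C\ln(2o)\rceil.$$

Take $\rho=1-1/k_0$ and keep only the terms $k_0\le k\le2k_0$ in (5). This gives $c/(od\sqrt{k_0})\le C\mu\sqrt{k_0}/d$, and hence $o\ln(2o)\ge c'\kappa$. For smaller $o$, the state is inductive only at irregular worlds. This proves (b). ∎

## E Bounds for Affine Transformers

### E.1 A Growth Inequality

**Lemma E.1.** Let $P,Q$ be any matrices with $d$ columns and $PQ^T=0$. Let $A=I-\eta(\mu I+Q^TQ)$. Suppose that $AG=G'\Gamma$ with $\|\Gamma\|_\infty\le1$, and that $G$ has no zero column. Suppose that $a|v|\le|Pv|\le b|v|$ on every subspace $\operatorname{span}(g_i,g_j')$, where $a\ge0$ and $b>0$. Put $\alpha=a^2/b$ and $N(v)=|Pv|-\alpha|v|$. Then

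$$\sum_jN(g_j')\ge(1-\eta\mu)\sum_iN(g_i)+\eta\alpha\sum_i\frac{|Qg_i|^2}{|g_i|}.$$

*Proof.* If $a=0$, this follows from $PA=(1-\eta\mu)P$ and the triangle inequality. Let $a>0$. We first show that $N$ is convex on each $V=\operatorname{span}(g_i,g_j')$. This is clear if $V$ is a line.

Otherwise let $b\ge s_1\ge s_2\ge a$ be the singular values of $P$ on $V$. On the unit circle of $V$, the function $|Pv|$ is $F(\phi)=(s_1^2\cos^2\phi+s_2^2\sin^2\phi)^{1/2}$. It satisfies

$$F+F''=s_1^2s_2^2/F^3\ge s_2^2/s_1\ge\alpha.$$

Thus $(F-\alpha)+(F-\alpha)''\ge0$, which is the convexity criterion for a positively homogeneous function on the plane.

Since $N$ is also even, $|\langle\nabla N(g_i),g_j'\rangle|\le N(g_j')$. Therefore

$$\sum_i\langle\nabla N(g_i),Ag_i\rangle=\sum_{i,j}\Gamma_{ji}\langle\nabla N(g_i),g_j'\rangle\le\sum_jN(g_j').$$

To evaluate the left side, use $\nabla N(g)=P^TPg/|Pg|-\alpha g/|g|$. This gives $\langle\nabla N(g),g\rangle=N(g)$ and $\langle\nabla N(g),Q^TQg\rangle=-\alpha|Qg|^2/|g|$. ∎

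### E.2 The Size of Affine Fixed Points

**Proof of Thm. 4.1(b).** Consider a state with $m\ge1$ nonzero generators that is affinely inductive at $e$. Suppose that $a|v|\le|Pv|\le b|v|$ on every $\operatorname{span}(g_i,g_j)$, and that $|Qg_i|\ge a|g_i|$ for all $i$. Apply Lem. A.1(ii) and Lem. E.1 with $G'=G$. Since $N(g_i)\le(b-a^2/b)|g_i|$, we obtain

$$\mu(b^2-a^2)\ge a^4.\tag{8}$$

First let $\kappa\ge\kappa_0$, a large absolute constant. The values $b=K$ and $a=K(\kappa-1)^{-1/4}$ violate (8). By Lem. C.2(b), the state is affinely inductive with probability at most $2m^2(Ca)^{n/2}\le2m^2\kappa^{-d/32}$.

Now let $1<\kappa<\kappa_0$, and put $\delta=1/(4+4\mu)\ge c\ln\kappa$. The values $a^2=1-\delta$ and $b^2=1+\delta$ violate (8), because $2\mu\delta<\frac12<(1-\delta)^2$. Apply Lem. C.2(a), with accuracy $\delta/2$, to an orthonormal basis of each plane and to each $g_i/|g_i|$. The probability is at most $Cm^2\exp(-cd\ln^2\kappa)$.

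States with $G=0$ cover only null sets. So the sizes $m_k$ of the members of a cover satisfy $\sum m_k^2\ge c\exp(cd\min\{\ln\kappa,\ln^2\kappa\})$. The claim follows from $(\sum m_k)^2\ge\sum m_k^2$. ∎

**Proof of Thm. 4.1(a).** Let $k=\lceil4\kappa d\rceil$. By Tchakaloff's theorem [22], there are unit vectors $\theta_i$ and positive weights $\omega_i$ that integrate all polynomials of degree at most $k+1$ exactly against the uniform probability measure on the sphere. Their number is at most $\binom{d+k+1}d\le(17\kappa)^d$. Put $g_i=\omega_i\theta_i$.

Let $\phi$ be uniform on the sphere, and let $\theta$ be any unit vector. Let $p(t)$ be the multiple of $(1+t)^k$ with $\mathbb E\,p(\langle\theta,\phi\rangle)=1$. Under this density, $(1+\langle\theta,\phi\rangle)/2$ has the law $\mathrm{Beta}(k+\frac{d-1}2,\frac{d-1}2)$. Hence

$$\mathbb E\,p(\langle\theta,\phi\rangle)\,\phi=\rho\theta,\qquad\rho=\frac k{k+d-1}\ge1-\frac1{4\kappa}.$$

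For an orthogonal matrix $O$, put $\Gamma_{ji}=\omega_i\,p(\langle O\theta_i,\theta_j\rangle)\ge0$. Exactness of the cubature gives $G\Gamma=\rho OG$, and it shows that every row of $\Gamma$ sums to one. In particular $\rho OZ(G)\subseteq Z(G)$ for all $O$. After scaling $G$, we have $\rho\mathbb B\subseteq Z(G)\subseteq\mathbb B$.

Every matrix of norm at most one is a convex combination of orthogonal matrices. So whenever $\|A\|\le1-1/\kappa$, we have $AG=G\Gamma$ with $\|\Gamma\|_\infty\le(1-1/\kappa)/\rho\le1-\frac3{4\kappa}$. Thus $G$ is a template.

By (2), $A_eG=G\Gamma_e$ with $\|\Gamma_e\|_\infty\le1-\frac34\eta\mu$. Write $R(e)=2[R]\,G\xi_e$ with $\xi_e$ in the cube. Then $\psi_e(\xi)=(r\Gamma_e\xi+2[R]\xi_e)/r'$ is the required affine map. If $r'=0$, take $\psi_e=0$. ∎

### E.3 Divergence on Missing Records

**Proof of Thm. 4.2.** Consider one step from $G\ne0$ to $G'$, and discard zero columns. In the world where all missing cells are zero, $A_e=(1-\eta\mu)I$. So Lem. A.1(ii) gives

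$$\ell(G')\ge(1-\eta\mu)\ell(G)>0.\tag{9}$$

Next draw $x$ uniformly from $\{\pm1\}^d$, and fill every incomplete record with $x$. The Hessian is $\mu I+Q^TQ$ with $Q=\sqrt{2f}\,x^T$. Put $P=I-xx^T/d$. Let $R$ be the largest squared length of the projection of $x$ onto one of the subspaces $\operatorname{span}(g_i,g_j')$. Lem. E.1 applies with $b=1$ and $\alpha=1-R/d$, and gives

$$\ell(PG')-(1-\eta\mu)\ell(PG)\ge\alpha\big(\ell(G')-(1-\eta\mu)\ell(G)\big)+2f\eta\alpha\sum_i\frac{\langle x,g_i\rangle^2}{|g_i|}.\tag{10}$$

We now bound $R$. For a subspace $V$ of dimension at most two, let $x_V$ be the projection of $x$ onto $V$, and let $\gamma$ be standard Gaussian in $V$. Then

$$\mathbb E\exp(|x_V|^2/4)=\mathbb E\exp(\langle\gamma,x\rangle/\sqrt2)\le\mathbb E\exp(|\gamma|^2/4)\le2.$$

Hence $\Pr[R>4\ln(2m^2)+4t]\le\exp(-t)$ for $t\ge0$. It follows that $\|R\|_{L^2}\le4\ln(2m^2)+4\sqrt2\le8\ln(3m)$.

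Put $\tau=8\ln(3m)/d\le2/7$. Then $\mathbb E\alpha\ge1-\tau$. For unit $\theta$ we have $\mathbb E\langle x,\theta\rangle^4\le3$, so Cauchy–Schwarz gives $\mathbb E\,\alpha\langle x,\theta\rangle^2\ge1-\sqrt3\,\tau\ge\frac12$.

Define $\Psi(G)=\mathbb E\,\ell(PG)-(1-\tau)\ell(G)$. This is the same function at every step. Since $|g|\ge|Pg|\ge|Pg|^2/|g|$,

$$\tau\ell(G)\ge\Psi(G)\ge(\tau-1/d)\ell(G)\ge\tfrac12\tau\ell(G).\tag{11}$$

Taking expectations in (10), and using (9) and (11), we get

$$\Psi(G')\ge(1-\eta\mu)\Psi(G)+f\eta\,\ell(G)\ge(1-\eta\mu+f\eta/\tau)\,\Psi(G).$$

Finally, $2fd=\mu(\kappa-1)$, so $f/\tau=\mu(\kappa-1)/(16\ln(3m))$. Iterating and applying (11) proves the bound on $\ell(G_t)$. The diameter of $Z(G_t)$ is at least $2\ell(G_t)/m$, which gives the last claim. ∎
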